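# A short proof of the gradient limit for the unrolled primal-dual algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Brauer and Lorenz stated that, if the gradients backpropagated through the Chambolle-Pock algorithm decay geometrically, then their sums converge and determine the limit of the parameter gradient by an explicit formula. We derive this formula, under the original hypotheses, from a single scalar recursion. The accompanying claim that the sums always converge is false, as a one-dimensional example shows. We prove it in a few lines whenever the Jacobians along the iterates converge. This holds automatically for continuously differentiable proximal operators and losses, and also in the nonsmooth dequantization model to which the theorem was applied.**

***Index Terms*—unrolling, backpropagation, primal-dual algorithm, convergence of derivatives**

## I. Introduction

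Let $F$ and $G$ be proper, convex and lower semi-continuous, and let a signal be reconstructed from data $x\in\mathbb R^n$ as

$$\hat y\in\operatorname*{argmin}_{y\in\mathbb R^n}\;F(Ky)+G(y-x).\tag{1}$$

Learning the matrix $K\in\mathbb R^{k\times n}$ requires the gradient, with respect to $K$, of a loss $\ell(y,\hat y)$ that compares $\hat y$ with a ground truth $y$.

### A. Algorithm unrolling

Unrolling substitutes for $\hat y$ the iterate $y^L$ of the primal-dual algorithm [2]. With $\sigma,\tau>0$, $\theta\in[0,1]$, $y^0=\overline y^0=x$ and $\psi^0=0$, the algorithm reads

$$\begin{aligned}
z_D^l&=\psi^{l-1}+\sigma K\overline y^{l-1}, & \psi^l&=\operatorname{prox}_{\sigma F^*}(z_D^l),\\
z_P^l&=y^{l-1}-\tau K^\top\psi^l, & y^l&=\operatorname{prox}_{\tau G}(z_P^l-x)+x,\\
\overline y^l&=y^l+\theta(y^l-y^{l-1}).
\end{aligned}\tag{2}$$

As in [1], the iterates $(y^l,\psi^l)$ are assumed to have a limit $(y^*,\psi^*)$. By [2, Theorem 1], this is so if $\theta=1$, $\sigma\tau\|K\|^2<1$, and $\langle Ky,\psi\rangle+G(y-x)-F^*(\psi)$ has a saddle point.

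Backpropagation applies the chain rule to (2), using the derivatives

$$J^l=\big(\mathcal J_{\operatorname{prox}_{\sigma F^*}}(z_D^l),\ \mathcal J_{\operatorname{prox}_{\tau G}}(z_P^l-x),\ \nabla_{\hat y}\ell(y,y^l)\big).$$

At a kink, an implementation uses a prescribed substitute for the derivative. Our arguments apply equally to the resulting formal gradients. For $X\in\{P,D\}$ we write

$$\delta_X^{l,L}=\nabla_{z_X^l}\ell(y,y^L)\quad\text{and}\quad\Delta_X^L=\sum_{l=1}^L\delta_X^{l,L}.$$

### B. Previous work and contribution

The main theorem of Brauer and Lorenz [1, Theorem 2] assumes that, for some $c\ge0$ and $0\le\kappa<1$,

$$\|\delta_P^{l,L}\|,\ \|\delta_D^{l,L}\|\le c\kappa^{L-l}\qquad\text{for all }1\le l\le L.\tag{3}$$

It asserts the existence of the finite limits

$$\Delta_P=\lim_{L\to\infty}\Delta_P^L,\qquad\Delta_D=\lim_{L\to\infty}\Delta_D^L,\tag{4}$$

and the formula

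$$\lim_{L\to\infty}\nabla_K\ell(y,y^L)=\sigma\Delta_D(y^*)^\top-\tau\psi^*(\Delta_P)^\top.\tag{5}$$

The proof in [1] infers (4) from a bound on $\sum_l\|\delta_X^{l,L}\|$. Since the summands change with $L$, this only shows that $\Delta_X^L$ is bounded. In fact, **(3) does not imply (4)** (Proposition 3), so the theorem cannot be proved in its literal form.

Section II proves everything that the argument in [1] does establish, with no added hypothesis. That argument introduces two remainders, chooses a tolerance and a threshold index, splits the sums at this index, and normalizes by a further limit of sums. We replace all of these steps by the inequality $e\le\kappa e$ for one number $e\ge0$. The explicit backward recursion of [1, Lemma 1] is not needed. We then supply the missing proof of (4) for convergent $J^l$. Section II uses no cited result. Section III examines the condition on $J^l$: it cannot be omitted in general, but it holds in the application treated in [1].

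We know of no other proof of (5) under (3). Classical results on derivatives of iterations [3], [4] and their extensions [5], [6] assume a contraction property of the iteration, whereas (3) only bounds the vectors that are actually backpropagated. Conditions like the convergence of $J^l$ appear in [5], and [6] shows that derivatives of the heavy-ball method can diverge in the nonsmooth case. A formula of the shape (5) is obtained for a piggyback scheme in [7]. Our two devices are standard: the scalar recursion is familiar from convergence proofs in optimization [8, Section 2.2], and the truncation used for (4) is the one behind Tannery's theorem on series.

## II. Theoretical analysis

We begin with what the chain rule provides.

**Lemma 1.** *The parameter gradient is*

$$\nabla_K\ell(y,y^L)=\sum_{l=1}^L\Big(\sigma\delta_D^{l,L}(\overline y^{l-1})^\top-\tau\psi^l(\delta_P^{l,L})^\top\Big).\tag{6}$$

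*If $J^l$ converges, then $\delta_X^{L-j,L}$ converges as $L\to\infty$ for each fixed $j\ge0$.*

*Proof.* Changing $K$ by $H$ in the formula for $z_D^l$ adds $\sigma H\overline y^{l-1}$ to it, and doing so in the formula for $z_P^l$ adds $-\tau H^\top\psi^l$. There are no other occurrences of $K$. Pairing these increments with $\delta_D^{l,L}$ and $\delta_P^{l,L}$ and summing gives (6).

The loss is computed from $z_X^{L-j}$ by a finite composition of maps that is the same for every $L$. Hence $\delta_X^{L-j,L}$ is a fixed polynomial in the entries of $J^{L-j},\dots,J^L$. □

Formula (6) is due to [1]. We can now prove the main result.

**Theorem 2.** *Assume (3), so that $\|\Delta_P^L\|,\|\Delta_D^L\|\le c/(1-\kappa)$.*

*(i) The difference*

$$R^L=\nabla_K\ell(y,y^L)-\Big(\sigma\Delta_D^L(y^*)^\top-\tau\psi^*(\Delta_P^L)^\top\Big)$$

*tends to zero. In particular, (5) holds whenever its right-hand side is defined.*

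*(ii) If $J^l$ converges, then the limits (4) exist and are finite.*

*Proof.* (i) Let $a_l=\sigma\|\overline y^{l-1}-y^*\|+\tau\|\psi^l-\psi^*\|$, which tends to zero. By (6) and (3),

$$\|R^L\|\le c\,e_L,\qquad\text{where}\qquad e_L:=\sum_{l=1}^L\kappa^{L-l}a_l=\kappa e_{L-1}+a_L.$$

The number $e=\limsup_L e_L$ is at most $\sup_l a_l/(1-\kappa)$, hence finite. The recursion gives $e\le\kappa e$, so $e=0$.

(ii) Fix $b\in\mathbb N$. The sum of the last $b$ terms of $\Delta_X^L$ converges by Lemma 1, and the other terms have total norm at most $c\kappa^b/(1-\kappa)$. Thus

$$\limsup_{L,L'\to\infty}\|\Delta_X^L-\Delta_X^{L'}\|\le\frac{2c\kappa^b}{1-\kappa}.$$

As $b$ is arbitrary, $\Delta_X^L$ is a Cauchy sequence. □

The arguments $z_D^l$, $z_P^l-x$ and $y^l$ in $J^l$ converge by (2). Consequently, both (4) and (5) follow from (3) if the proximal operators and the loss are continuously differentiable near the respective limit points.

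## III. Examples

The proof of Theorem 2 is complete. The following two examples concern only the scope of the hypothesis in part (ii).

### A. Failure of the unconditional statement

Mere differentiability does not suffice for (4).

**Proposition 3.** *There is an instance with $n=k=1$, real-valued convex $F$ and $G$, everywhere differentiable proximal operators, quadratic loss, $\theta=1$ and $\sigma\tau\|K\|^2<1$, in which the iterates converge and (3) holds, but neither $\Delta_P^L$ nor $\nabla_K\ell(y,y^L)$ converges.*

*Proof.* We adapt the textbook example of a discontinuous derivative. Let $h(0)=0$ and

$$h(t)=t+\frac{t^2}{8\pi}\sin(\pi/t)\cos(\pi\log_2|t|)\qquad(t\ne0).$$

Then $h'(0)=1$. For $t\neq0$, the product rule and $|t\sin(\pi/t)|\le\pi$ give $|h'(t)-1|\le(3+\pi/\ln2)/8<1$. So $h$ is differentiable and increasing, and for $l\ge1$,

$$h(2^{-l})=2^{-l},\qquad h'(2^{-l})=1-(-1)^l/8.$$

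Choose $K=x=\tau=\theta=1$, $\sigma=1/2$, $F(t)=t$, and $G$ with $G'(t)=h(t+1)-1$. Let $\ell(y,\hat y)=\frac12(\hat y-y)^2$ with $y=-1$.

The map $\operatorname{prox}_{\sigma F^*}$ is the constant $1$, so $\psi^l=1$ and $\delta_D^{l,L}=0$ for $l\geq1$. The map $\operatorname{prox}_{\tau G}=(\mathrm{id}+G')^{-1}$ is differentiable, and the primal update becomes

$$y^l+h(y^l)=z_P^l+1=y^{l-1}.$$

Hence $y^l=2^{-l}$, and $q_l:=\partial y^l/\partial z_P^l=1/(1+h'(2^{-l}))$ alternates between $8/17$ and $8/15$. It follows that

$$\delta_P^{l,L}=(1+2^{-L})\,q_l\cdots q_L,$$

which gives (3) with $c=1$ and $\kappa=8/15$.

The positive numbers $\gamma_L=\Delta_P^L/(1+2^{-L})$ satisfy $\gamma_L=q_L(1+\gamma_{L-1})$. If $\Delta_P^L$ converged, then so would $q_L=\gamma_L/(1+\gamma_{L-1})$, which is false. Finally, $\nabla_K\ell(y,y^L)=-\Delta_P^L$ by (6). □

### B. Speech dequantization

The application in [1] has $F=\|\cdot\|_1$ and $G=I_{\|\cdot\|_\infty\le\eta/2}$ with $\eta>0$. Both proximal steps then clip each coordinate to an interval. Their Jacobians are diagonal, with slope one inside the interval, zero outside, and a fixed substitute at each endpoint. A saddle point exists because both variables range over compact boxes.

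Here $J^l$ converges even if the limit lies on a kink. This is a statement about finite identification of active constraints. For linear programs, identification of the nondegenerate coordinates is shown in [9], and identification of all coordinates was recently shown in [10, Theorem 3]. We need a version with boxes for both variables, which we prove for completeness and without a claim of priority. We use two classical facts.

- **(R)** [11, Proposition 1] If the graph of a set-valued map $\Phi$ between Euclidean spaces is a finite union of convex polyhedra, then there is $\mu>0$ with $\operatorname{dist}(u,\Phi(0))\le\mu\|r\|$ for all sufficiently small $r$ and all $u\in\Phi(r)$.
- **(P)** Pringsheim's theorem [12, Theorem IV.6]: a power series with nonnegative coefficients and radius of convergence $\rho\in(0,\infty)$ is singular at $\rho$.

**Proposition 4.** *In this model, let $\theta=1$ and $\sigma\tau\|K\|^2<1$. Then the Jacobians of both proximal steps are eventually constant. Hence, for a continuously differentiable loss, (3) alone implies (4) and (5).*

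*Proof.* We use the proximal point form of (2), see [13]. For $l\ge1$, the point $u^l=(y^l,\psi^{l+1})$ lies in the box $B=(x+[-\frac\eta2,\frac\eta2]^n)\times[-1,1]^k$, and

$$p^l=\big((z_P^l-y^l)/\tau,\ (z_D^{l+1}-\psi^{l+1})/\sigma\big)$$

lies in the normal cone $N_B(u^l)$. Substituting (2) gives

$$M(u^{l-1}-u^l)=Au^l+p^l,\qquad M=\begin{pmatrix}I/\tau&-K^\top\\-K&I/\sigma\end{pmatrix},\quad A=\begin{pmatrix}0&K^\top\\-K&0\end{pmatrix}.\tag{7}$$

The matrix $A$ is skew-symmetric, and $M$ is positive definite. We write $\langle\cdot,\cdot\rangle_M$ and $\|\cdot\|_M$ for the inner product and norm defined by $M$. Let $u^*$ and $p^*=-Au^*$ be the limits of $u^l$ and $p^l$, and put $v^l=u^l-u^*$ and $w^l=p^l-p^*$.

*Decay.* Let $\Phi=(A+N_B)^{-1}$, let $d_l$ be the $M$-distance from $u^l$ to $\Phi(0)$, and let $s_l=\|u^{l-1}-u^l\|_M$. By (7) and monotonicity of $A+N_B$, we have $\langle u^{l-1}-u^l,u^l-\hat u\rangle_M\ge0$ for all $\hat u\in\Phi(0)$. Therefore $d_l^2+s_l^2\le d_{l-1}^2$. By (R), $d_l$ is eventually at most a constant times $s_l$. Thus $d_l$ and $s_l$ decay geometrically, and so do $v^l$ and $w^l$.

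*Signs.* After discarding finitely many iterates and renumbering, each coordinate $i$ falls under one of three cases for all $l\ge1$.

1. The value $u_i^*$ is interior to its interval. Then $w_i^l=0$ and the slope is one.
2. We have $p_i^*\ne0$. Then $v_i^l=0$ and the slope is zero.
3. The value $u_i^*$ is an endpoint and $p_i^*=0$. Then $v_i^l\le0\le w_i^l$ at an upper endpoint, and $w_i^l\le0\le v_i^l$ at a lower one.

It suffices to show that $v_i^l=w_i^l=0$ for $l\ge2$ in case 3, because the value being clipped is then constant.

*Generating functions.* The series $V(t)=\sum_{l\ge1}v^lt^{l-1}$ and $W(t)=\sum_{l\ge1}w^lt^{l-1}$ have radii of convergence greater than one. By (7),

$$W(t)=M\big(v^0+(t-1)V(t)\big)-AV(t).\tag{8}$$

Let $T\in(1,\infty]$ be maximal such that $V$, and with it $W$, continues analytically along $[0,T)$. Fix $t\in(1,T)$, let $V_m$ and $W_m$ be the $m$-th Taylor coefficients at $t$, and set $V_{-1}=v^0$.

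In cases 1 and 2, the $i$-th component of $W$ or $V$ vanishes identically. In case 3, both component series converge on $[0,T)$ by (P), so their $m$-th derivatives at $t$ have a nonpositive product. Hence $\langle V_m,W_m\rangle\le0$. Comparing coefficients in (8) and using $\langle V_m,AV_m\rangle=0$, we get

$$0\ge\langle V_m,W_m\rangle=\langle V_m,V_{m-1}\rangle_M+(t-1)\|V_m\|_M^2.$$

The Cauchy-Schwarz inequality now gives

$$(t-1)\|V_m\|_M\le\|V_{m-1}\|_M\qquad(m\ge0).\tag{9}$$

So the Taylor series at $t$ has radius at least $t-1$. This means $T\ge2t-1$ for every $t\in(1,T)$, which forces $T=\infty$.

By (9) with $m=0$ and by (8), both $V$ and $W$ are bounded on $[2,\infty)$. An everywhere convergent power series with coefficients of one sign is bounded there only if it is constant. Thus $v_i^l=w_i^l=0$ for $l\ge2$ in case 3. The last assertion follows from Theorem 2. □

## IV. Conclusion

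The gradient formula of Brauer and Lorenz follows from the chain rule and the recursion $e_L=\kappa e_{L-1}+a_L$, under their original hypotheses. The existence of the limits in that formula is a separate matter and can fail even for differentiable proximal operators. It follows from a short truncation argument once the Jacobians converge. The theorem therefore holds as originally stated both in the continuously differentiable setting and for speech dequantization.
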